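\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=1in,right=1in,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Algorithm}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{\bf Sharp Limits of Error Control in the Inexact Proximal Point Method\\ for Weakly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

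\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. The inexact proximal point method of Khanh, Mordukhovich, Phat and Tran maintains an error radius and a safety margin, which are multiplied by factors $\theta$ and $\mu$ whenever a step is rejected. Its convergence under the Kurdyka--\L ojasiewicz (KL) property of the Moreau envelope is known for $\theta\le\mu$. We determine how far this restriction can be relaxed. For arbitrary nonincreasing radii and margins tending to zero, and any desingularizing function with $\psi'(s)\ge c/\sqrt s$, an explicit integral test is necessary and sufficient for the convergence of all runs that accumulate at a KL point of this type. For geometric radii and the KL exponent $q\in[1/2,1)$, the test reads $\theta<\mu^{2q-1}$. When it fails, admissible errors make the method diverge on a coercive convex function of two variables. For $\theta>\mu$ and each individual semialgebraic or globally subanalytic weakly convex function of at least two variables, we characterize when all bounded runs converge and when they all have finite length. We also find the exact worst-case orders of convergence in the range $\mu<\theta<\mu^{2q-1}$.}

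\section{Introduction}\label{sec:intro}

We study the accuracy that a proximal method needs in order to solve the problem
\begin{equation}\label{problem}
{\rm minimize}\quad g(x)\quad\text{over }\;x\in\R^n,
\end{equation}
where $g:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous (l.s.c.), and weakly convex. A proximal step for $g$ is a gradient step for its Moreau envelope $F$, so an approximate proximal point supplies an approximation $v$ of $\nabla F(x)$. Accuracy is expensive, and one would like to increase it as rarely as the convergence of the iterates permits. Three kinds of error control have been developed.

$\bullet$ {\em Absolute errors.} Rockafellar \cite{rock} proves convergence for convex problems under summable errors. For nonconvex problems with the Kurdyka--\L ojasiewicz (KL) property, sufficient conditions that allow for approximate descent are given in \cite{sun,qiu} and, for weakly convex functions, in the recent paper \cite{xlp}.

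$\bullet$ {\em Relative errors.} Carter \cite{carter} and Solodov and Svaiter \cite{ss} allow an error that is a fixed fraction, smaller than one, of the computed direction. For gradient-type steps, this keeps the angle with the negative gradient uniformly acute. Conditions of that kind underlie the KL theory of descent methods \cite{ama,abs,bmmn}.

$\bullet$ {\em Adaptive radii.} Khanh, Mordukhovich, Phat and Tran \cite{kmpt}, building on \cite{kmt}, propose an {\em inexact proximal point method} (IPPM) for \eqref{problem} with an error radius $\ve$ and a margin $r$. It computes $v$ with $\norm{v-\nabla F(x)}\le\ve$ and moves if $\norm v>\ve+r$. Otherwise it stays at $x$ and replaces $(\ve,r)$ by $(\theta\ve,\mu r)$. Their Theorem~3.12 gives convergence, with rates, under the KL property of $F$, provided that $\ve\le r$ initially and $\theta\le\mu$.\vspace*{0.03in}

The last hypothesis keeps the relative error of every accepted direction below $1/2$. However, $-v$ is a descent direction as soon as $\norm v>\ve$, and the stationarity of accumulation points holds for {\em all} $\theta,\mu\in(0,1)$; see \cite[Theorem~3.11]{kmpt}. For $\theta>\mu$, the method uses each accuracy level almost as long as descent can be certified, and its relative tolerance tends to one.

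Our goal is to decide whether the iterates still converge in this regime. We are not aware of an earlier answer in either direction. The {\em main results} are as follows, where negative statements refer to a worst-case choice of the starting point and of the admissible errors.

$\bullet$ {\em A necessary and sufficient test} (Theorem~\ref{thm:test}). Let $\ve_j$ and $r_j$ be any nonincreasing sequences of radii and margins tending to zero, and let $\psi$ be a desingularizing function with $\psi'(s)\ge c/\sqrt s$. The convergence theorem holds throughout the KL class of $\psi$ if and only if
\[
\int_0\ \max_j\frac{1}{r_j+\ve_j^{-1}\psi'(s)^{-2}}\,ds<\infty.
\]
For the radii of \cite{kmpt} and the KL exponent $q\in[1/2,1)$, this means $\theta<\mu^{2q-1}$. Thus $\theta\le\mu$ can be relaxed for each exponent, but not for all exponents at once. In particular, some restriction on the radii has to be added to \cite[Proposition~3.8]{kmpt}, which is stated without one.

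$\bullet$ {\em An exact criterion for each tame function} (Theorem~\ref{thm:tame}). Let $n\ge2$ and $\theta>\mu$, and let $g$ be semialgebraic or globally subanalytic. Let $Z$ be the set of stationary points at which the KL inequality with exponent $\frac12+\frac{\log\theta}{2\log\mu}$ is reversed, up to a constant, along some sequence. All bounded runs converge if and only if $Z$ is finite, and all of them have finite length if and only if $Z$ is empty.

$\bullet$ {\em Exact rates} (Theorem~\ref{thm:rates}). Let $\mu<\theta<\mu^{2q-1}$ and $a:=\log\mu/\log\theta$. The envelope values obey the classical KL rate with $q$ replaced by the {\em arithmetic mean} of $q$ and $aq$. The iterates obey it with $q$ replaced by their {\em harmonic mean}, with an additional logarithmic factor when $q=1/2$. These orders are attained, so the guarantee of linear convergence is lost for every $\theta>\mu$.\vspace*{0.03in}

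The threshold comes from the curvature of the error ball. When $r<\norm{\nabla F}\le\ve$, the least decrease of $F$ per unit length that the errors can force is of order $r+\norm{\nabla F}^2/\ve$. The passage from such a bound to finite length is the classical argument of \L ojasiewicz and Kurdyka \cite{kurdyka}, in the discrete form of \cite{ama}; for flows under a weakened angle condition, see \cite{hj}. The converse statements require constructing runs. For tame functions they follow valleys of small gradient, akin to the talwegs of \cite{bdlm}, which we obtain from a variant of the wing lemma of stratification theory \cite{loi}.

Section~\ref{sec:prel} collects the background material. Section~\ref{sec:main} describes the admissible steps of IPPM and then proves the three results in turn. Section~\ref{sec:ex} applies them to concrete functions, and Section~\ref{sec:concl} lists some remaining questions.

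\section{Definitions and Preliminaries}\label{sec:prel}

We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ for a constant $C$ that does not depend on the running indices and variables, and $\alpha\asymp\beta$ if also $\beta\lesssim\alpha$. The symbol $\int_0$ denotes an integral over a small right neighborhood of zero.

A proper l.s.c.\ function $g$ is {\em $\varrho$-weakly convex} if $g+\frac\varrho2\norm\cdot^2$ is convex. Its limiting subdifferential is denoted by $\partial g$, and $\ox$ is {\em stationary} if $0\in\partial g(\ox)$. For $\lambda\in(0,\varrho^{-1})$, the {\em Moreau envelope} is
\[
F(x):=e_\lambda g(x)=\min_{y\in\R^n}\big\{g(y)+(2\lambda)^{-1}\norm{y-x}^2\big\},
\]
and the unique minimizer is $\prox_{\lambda g}(x)$. In the next statement, (i) is contained in \cite[Propositions~2.6 and~3.9]{kmpt}, (ii) is the optimality condition for this strongly convex problem, and (iii) follows from \cite[Theorem~18.15]{bc}.

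\begin{Proposition}\label{prop:env}
The following assertions hold:

{\bf(i)} $F$ is $\mathcal C^1$-smooth, the gradient $\nabla F(x)=\lambda^{-1}(x-\prox_{\lambda g}(x))$ is Lipschitz continuous with some constant $L>0$, and
\begin{equation}\label{descent}
F(y)\le F(x)+\ip{\nabla F(x),y-x}+(2\lambda)^{-1}\norm{y-x}^2\quad\text{for all }\;x,y\in\R^n.
\end{equation}

{\bf(ii)} For $x=p+\lambda v$, we have $v=\nabla F(x)$ if and only if $v\in\partial g(p)$, and then $F(x)=g(p)+\frac\lambda2\norm v^2$. In particular, $F$ and $g$ have the same stationary points and agree on them.

{\bf(iii)} Every convex function with a $\lambda^{-1}$-Lipschitz gradient equals $e_\lambda g$ for some proper l.s.c.\ convex $g$.
\end{Proposition}

\begin{Definition}\label{def:KL}
A {\em desingularizing function} is a continuous concave function $\psi$ on a right neighborhood of zero such that $\psi(0)=0$ and $\psi$ has a continuous positive derivative for $s>0$. The function $F$ has the {\em KL property} at $\ox$ with $\psi$ if
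\[
\psi'\big(F(x)-F(\ox)\big)\norm{\nabla F(x)}\ge1\quad\text{for all $x$ near $\ox$ with }\;F(x)>F(\ox).
\]
If $\psi(s)=Ms^{1-q}$ with $M>0$, we speak of the {\em KL exponent} $q$.
\end{Definition}

The necessity part of our test uses the growth condition
\begin{equation}\label{growth}
\psi'(s)\ge c/\sqrt s\quad\text{for some $c>0$ and all small $s>0$}.
\end{equation}
It is automatic if $\psi$ desingularizes $F$ at a global minimizer near which $F$ is not constant, since \eqref{descent} yields $\norm{\nabla F}^2\le2\lambda^{-1}(F-\min F)$. For power functions it means $q\ge1/2$.

\begin{Definition}\label{def:flat}
Let $q>0$. A point $\ox$ with $g(\ox)<\infty$ is {\em $q$-flat} for $g$ if there are $K>0$, $p^i\to\ox$, and $v^i\in\partial g(p^i)$ such that
\[
g(p^i)>g(\ox),\qquad g(p^i)\to g(\ox),\qquad\norm{v^i}\le K\big(g(p^i)-g(\ox)\big)^q.
\]
The same definition applies to $F$. Every flat point is stationary.
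\end{Definition}

\begin{Proposition}\label{prop:flat}
If $q>1/2$, then $g$ and $F$ have the same $q$-flat points.
\end{Proposition}

\begin{proof}
Let $\ox$ be stationary, and let $x^i=p^i+\lambda v^i$ be related as in Proposition~\ref{prop:env}(ii), with $v^i\to0$. Then $x^i\to\ox$ if and only if $p^i\to\ox$. The gaps $F(x^i)-F(\ox)$ and $g(p^i)-g(\ox)$ differ by $\frac\lambda2\norm{v^i}^2$. If Definition~\ref{def:flat} holds with one of these gaps, then $2q>1$ makes the difference negligible in comparison with it. The ratio of the gaps therefore tends to one.
\end{proof}

Below, {\em definable} means definable in the o-minimal structure $\R_{\rm an}^{\R}$ of \cite{miller}. This class contains all semialgebraic and globally subanalytic sets and functions, as well as the powers $s\mapsto s^q$ with real $q$.

\begin{Remark}\label{rem:omin}
We use the following standard facts; see \cite{vdm,miller}, and \cite{kurdyka} for the last one.

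{\bf(i)} Sets given by first-order formulas in definable data are definable. An infinite definable subset of $\R$ contains an interval. An infinite definable subset of $\R^n$ contains the image of an interval under an injective definable $\mathcal C^1$ mapping.

{\bf(ii)} Each point in the closure of a definable set is the limit of a continuous curve in that set. A definable family of nonempty sets has a definable selection.

{\bf(iii)} A definable mapping on $(0,s_0)$, or on a rectangle $I\times(0,s_0)$, is $\mathcal C^1$-smooth after $s_0$ is decreased and $I$ is replaced by a suitable subinterval. The members of a definable family of sets have a bounded number of connected components.

{\bf(iv)} A definable function on $(0,s_0)$ either vanishes near zero or is asymptotic to $cs^\alpha$ as $s\downarrow0$, for some $c\ne0$ and $\alpha\in\R$.

{\bf(v)} Definable $\mathcal C^1$ functions have the KL property at every point.
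\end{Remark}

\section{Convergence Thresholds for the Inexact Proximal Point Method}\label{sec:main}

This section has four parts. The first describes all steps that the errors can produce, and each of the others proves one of the main results.

\subsection{The Method and Its Admissible Steps}

We state IPPM with general radii, indexed by the number $j$ of rejected steps.

\begin{Algorithm}[IPPM]\label{alg}\quad

\noindent{\bf Step 0} (parameters). Fix $\lambda\in(0,\varrho^{-1})$, stepsizes $t_k\in[\tau_1,\tau_2]\subset(0,2\lambda)$, and positive nonincreasing sequences $\{\ve_j\}_{j\ge0}$ and $\{r_j\}_{j\ge0}$ tending to zero. Take $x^1\in\R^n$, $k:=1$, and $j:=0$.

\noindent{\bf Step 1} (proximal approximation). Obtain $p^k$ with $\norm{p^k-\prox_{\lambda g}(x^k)}\le\lambda\ve_j$ and put $v^k:=\lambda^{-1}(x^k-p^k)$. Equivalently, $v^k$ is any vector with $\norm{v^k-\nabla F(x^k)}\le\ve_j$.

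\noindent{\bf Step 2} (update). If $\norm{v^k}\le r_j+\ve_j$, put $x^{k+1}:=x^k$ and replace $j$ by $j+1$. Otherwise put
\[
d^k:=-\Big(1-\frac{\ve_j}{\norm{v^k}}\Big)v^k,\qquad x^{k+1}:=x^k+t_kd^k.
\]
In both cases replace $k$ by $k+1$ and return to Step~1.
\end{Algorithm}

A {\em run} is any sequence $\{x^k\}$ that arises for some $x^1$ and some admissible $v^k$. Iterations of the first kind in Step~2 are {\em null}, and the iterations with a given value of $j$ form {\em stage} $j$. As in \cite{kmpt}, $z^1,z^2,\ldots$ are the points from which the successive non-null iterations start. Algorithm~2 of \cite{kmpt} is the case of {\em geometric radii}
\begin{equation}\label{geom}
\ve_j=\ve_0\theta^j,\quad r_j=r_0\mu^j\quad\text{with }\;\theta,\mu\in(0,1),
\end{equation}
for which we put
\[
a:=\frac{\log\mu}{\log\theta},\qquad b:=\frac{2a}{1+a}.
\]
If $\theta>\mu$, then $a>1$ and $1<b<2$. For general radii and $\gamma>0$, define
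\[
\sigma_j(\gamma):=r_j+\frac{\gamma^2}{\ve_j},\qquad\sigma(\gamma):=\min_{j\ge0}\sigma_j(\gamma).
\]
The function $\sigma$ is positive and nondecreasing, and
\begin{equation}\label{doubling}
\sigma(M\gamma)\le M^2\sigma(\gamma)\quad\text{for }\;M\ge1.
\end{equation}

\begin{Proposition}\label{prop:steps}
Consider an iteration of stage $j$ at a point $x$, and let $\gamma:=\norm{\nabla F(x)}$. For a vector $d\ne0$, put $\delta:=\norm d$ and call $S:=-\ip{\nabla F(x),d}/\delta$ its slope.

{\bf(i)} A null iteration is possible if $\gamma\le r_j+\ve_j$, and only if $\gamma\le r_j+2\ve_j$.

{\bf(ii)} The vector $d$ is the direction of a possible non-null iteration if and only if
\begin{equation}\label{exact}
\delta>r_j\quad\text{and}\quad S\ge\frac{\gamma^2+\delta^2+2\ve_j\delta}{2(\ve_j+\delta)}=\delta+\frac{\gamma^2-\delta^2}{2(\ve_j+\delta)}.
\end{equation}
In particular, it suffices that $\delta>r_j$ and $S\ge\delta+\gamma^2/(2\ve_j)$.

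{\bf(iii)} There is $c_0>0$, depending only on $\lambda$ and $\tau_2$, such that every non-null iteration $x^+=x+td$ satisfies $\gamma-2\ve_j\le\delta\le\gamma$ and
\begin{equation}\label{decrease}
F(x)-F(x^+)\ge c_0\norm{x^+-x}\min\{\gamma,\sigma_j(\gamma)\},\qquad F(x)-F(x^+)\ge c_0\norm{x^+-x}^2.
\end{equation}
\end{Proposition}

\begin{proof}
For (i), take $v=\nabla F(x)$ in the first claim and use the triangle inequality in the second. The only vector $v$ that produces $d$ is $v=-(\delta+\ve_j)d/\delta$, and it is accepted exactly when $\delta>r_j$. The requirement $\norm{v-\nabla F(x)}^2\le\ve_j^2$ reads
\[
\gamma^2-2(\delta+\ve_j)S+(\delta+\ve_j)^2\le\ve_j^2,
\]
which proves (ii).

The bounds on $\delta=\norm v-\ve_j$ in (iii) follow from $|\norm v-\gamma|\le\ve_j$. Hence \eqref{exact} gives $S\ge\delta>r_j$ and $S\ge\gamma^2/(2(\ve_j+\gamma))$. If $\gamma\ge\ve_j$, then $S\ge\gamma/4$. Otherwise $S\ge\max\{r_j,\gamma^2/(4\ve_j)\}\ge\sigma_j(\gamma)/5$. Finally, \eqref{descent} and $\delta\le S$ yield
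\[
F(x)-F(x^+)\ge t\delta S-\frac{t^2\delta^2}{2\lambda}\ge\Big(1-\frac{\tau_2}{2\lambda}\Big)\norm{x^+-x}\,S.
\]
Inserting the lower bounds on $S$, including $S\ge\norm{x^+-x}/\tau_2$, proves \eqref{decrease}.
\end{proof}

Each non-null iteration of stage $j$ thus decreases $F$ by at least $c_0\tau_1^2r_j^2$. Consequently, {\em every stage is finite} whenever $\{F(x^k)\}$ is bounded below.

For geometric radii we have $r_j\asymp\ve_j^a\asymp(r_j\ve_j)^{b/2}$. Given a small $\gamma>0$, let $J=J(\gamma)$ be the largest index with $r_J\ve_J\ge\gamma^2$. Then $r_J\asymp\gamma^2/\ve_J\asymp\gamma^b$. Since $\sigma_j(\gamma)\ge r_J$ for $j\le J$ and $\sigma_j(\gamma)\ge\gamma^2/\ve_J$ for $j\ge J$, it follows that
\begin{equation}\label{sigma-geom}
\sigma(\gamma)\asymp r_{J(\gamma)}\asymp\gamma^b\quad\text{as }\;\gamma\downarrow0.
\end{equation}

\subsection{A Necessary and Sufficient Integral Test}

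We first construct the function that serves for the lower bounds over KL classes.

\begin{Lemma}\label{lem:model}
Let $\psi$ be a desingularizing function satisfying \eqref{growth}. There are $\nu,s_0>0$, a nondecreasing function $w$ with
\begin{equation}\label{w}
\nu\psi'(s)^{-2}\le w(s)\le\nu\psi'(2s)^{-2}\quad\text{for }\;0<s\le s_0,
\end{equation}
and a coercive, proper, l.s.c., convex function $g$ on $\R^2$ whose envelope $F$ has the following properties:

{\bf(i)} $\min F=0$, the minimizers form the segment $[-1,1]\times\{0\}$, and $\norm{\nabla F}^2\ge w(F)$ on $\R^2$. Hence the KL inequality with $\nu^{-1/2}\psi$ holds on all of $\{0<F\le s_0\}$.

{\bf(ii)} On $P:=[-1,1]\times(0,\infty)$, we have $\nabla F=(0,\sqrt{w(F)})$.

{\bf(iii)} If a non-null iteration leads from $x\in P$ to $x^+$ with $|x_1^+|\le1$, then $x^+\in P$ and $F(x^+)\ge F(x)/2$.
\end{Lemma}

\begin{proof}
Choose $s_0$ so that \eqref{growth} holds on $(0,2s_0]$. Put $w(0):=0$,
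\[
w(s):=\nu\int_1^2\psi'(us)^{-2}du=\frac\nu s\int_s^{2s}\psi'(u)^{-2}du\quad\text{for }\;0<s\le s_0,
\]
and $w(s):=w(s_0)$ for $s>s_0$. As $\psi'$ is nonincreasing, $w$ is nondecreasing and satisfies \eqref{w}. On $(0,s_0)$ we have $w'(s)\le2\nu s^{-1}\psi'(2s)^{-2}\le4\nu/c^2$. Fix $\nu$ so small that $w$ is $(4\lambda)^{-1}$-Lipschitz.

Since $\psi'$ is integrable, $s\mapsto\int_0^sw^{-1/2}$ is a bijection of $[0,\infty)$. Let $h$ be its inverse, extended to an even function. On $[0,\infty)$ we have $h'=\sqrt{w(h)}$, and $h''=w'(h)/2\in[0,(8\lambda)^{-1}]$ except at two points. Therefore
\[
F(x):=h(x_2)+\chi(x_1),\qquad\chi(x_1):=(16\lambda)^{-1}\max\{|x_1|-1,0\}^2,
\]
is coercive and convex with an $(8\lambda)^{-1}$-Lipschitz gradient. By Proposition~\ref{prop:env}(iii), it is the envelope of a convex function $g\ge F$. Assertion (ii) is clear, and (i) follows from
\[
\norm{\nabla F}^2=w(h)+(4\lambda)^{-1}\chi\ge w(h+\chi).
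\]
In (iii), the step has length at most $2\lambda\gamma$, where $\gamma^2=w(F(x))\le F(x)/(4\lambda)$. By convexity, $F\ge F(x)-2\lambda\gamma^2\ge F(x)/2$ on $[x,x^+]$. In particular, this segment does not meet $[-1,1]\times\{0\}$.
\end{proof}

Suppose that $x\in P$ and that $\gamma=\norm{\nabla F(x)}$ satisfies $\sigma_j(\gamma)\le\gamma/4$. By Proposition~\ref{prop:steps}(ii), both directions
\begin{equation}\label{oblique}
d=2r_j\Big(\pm\sqrt{1-S^2/\gamma^2},\,-S/\gamma\Big)\quad\text{with }\;S:=2\sigma_j(\gamma)\le\gamma/2
\end{equation}
are possible in stage $j$. We call them {\em oblique}. They have slope $S$ and satisfy $|d_1|\ge r_j$.

\begin{Theorem}\label{thm:test}
Fix the parameters of Algorithm~{\rm\ref{alg}} and a desingularizing function $\psi$. Consider the condition
\begin{equation}\label{test}
\int_0\frac{ds}{\sigma\big(1/\psi'(s)\big)}<\infty.
\end{equation}

{\bf(i)} Suppose that \eqref{test} holds. If $g$ is $\varrho$-weakly convex and a run has an accumulation point $\ox$ at which $F$ has the KL property with a multiple of $\psi$, then the run has finite length and converges to $\ox$, and $\ox$ is stationary for $g$.

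{\bf(ii)} Suppose that \eqref{test} fails and \eqref{growth} holds. Then, for the convex function of Lemma~{\rm\ref{lem:model}}, there is a bounded run whose set of accumulation points is $[-1/2,1/2]\times\{0\}$.
\end{Theorem}

\begin{proof}
(i) By \eqref{doubling}, condition \eqref{test} is unchanged when $\psi$ is multiplied by a positive constant. We may thus assume that the KL property holds with $\psi$ on a ball $B$ centered at $\ox$. Put
\[
\Psi(s):=\int_0^s\max\Big\{\psi'(u),\frac1{\sigma(1/\psi'(u))}\Big\}du.
\]
This function is finite and concave. The gaps $e_k:=F(x^k)-F(\ox)$ are nonincreasing and tend to zero. We claim that
\begin{equation}\label{telescope}
c_0\norm{x^{k+1}-x^k}\le\Psi(e_k)-\Psi(e_{k+1})\quad\text{whenever }\;x^k\in B.
\end{equation}
This is trivial for a null iteration. Otherwise $e_k>e_{k+1}\ge0$, so $\norm{\nabla F(x^k)}\ge1/\psi'(e_k)$. By \eqref{decrease}, the left-hand side is at most $\Psi'(e_k)(e_k-e_{k+1})$, and concavity gives the claim.

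Choose $k_0$ such that $\norm{x^{k_0}-\ox}+c_0^{-1}\Psi(e_{k_0})$ is less than the radius of $B$. By induction, \eqref{telescope} keeps all later iterates in $B$ and bounds their total length by $c_0^{-1}\Psi(e_{k_0})$. Hence $x^k\to\ox$. Every stage ends with a null iteration, so Proposition~\ref{prop:steps}(i) gives $\nabla F(\ox)=0$.

(ii) Let $j(\gamma)$ be the least index minimizing $\sigma_j(\gamma)$. For $l<j$, the difference $\sigma_l(\gamma)-\sigma_j(\gamma)$ is nonincreasing in $\gamma$. Hence $j(\gamma)$ cannot decrease when $\gamma$ decreases. Start at $(0,x_2)$ with a small $x_2>0$. At a point of $P$ with gradient norm $\gamma$, proceed as follows.

{\bf(a)} If $\sigma(\gamma)\le\gamma/4$, make null iterations until stage $j(\gamma)$ is reached, and then take an oblique step.

{\bf(b)} If $\sigma(\gamma)>\gamma/4$, make null iterations as long as $r_j\ge\gamma$, and then take $d=-\nabla F(x)$.

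\noindent The oblique steps go to the right until $x_1\ge1/2$, then to the left until $x_1\le-1/2$, and so on. All steps have length at most $2\lambda\gamma$, which is initially below $1/2$. By Lemma~\ref{lem:model} and induction, the run stays in $P$ and $\gamma$ never increases.

Let us check that these rules can be carried out. Rule (b) is allowed by Proposition~\ref{prop:steps}(i,ii), with $S=\delta=\gamma>r_j$. In case (a), we have $r_{j(\gamma)}<\gamma<\ve_{j(\gamma)}$, so null iterations are possible in all stages before $j(\gamma)$. Moreover, stage $j(\gamma)$ has not been left at an earlier point, where the gradient norm was some $\gamma'\ge\gamma$. Indeed, rule (a) there left only stages below $j(\gamma')\le j(\gamma)$, and rule (b) left only stages $l$ with $r_l\ge\gamma'>r_{j(\gamma)}$.

Write $\Delta_i:=F(z^i)$ and $\gamma_i:=\sqrt{w(\Delta_i)}$. If the $\gamma_i$ were bounded away from zero, the rules would keep the stage index bounded, although every stage is finite. Thus $\gamma_i\to0$ and $\Delta_i\to0$. In both cases the slope is at most $4\sigma(\gamma_i)$, so convexity yields
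\[
\Delta_i-\Delta_{i+1}\le4\sigma(\gamma_i)\norm{z^{i+1}-z^i}.
\]
For $s\in[\Delta_{i+1},\Delta_i]$ we have $\Delta_i\le2s$, and hence $\gamma_i\le\sqrt\nu/\psi'(4s)$ by \eqref{w}. Using \eqref{doubling}, we arrive at
\[
\sum_i\norm{z^{i+1}-z^i}\gtrsim\int_0^{\Delta_1}\frac{ds}{\sigma(1/\psi'(4s))}=\infty.
\]
The second coordinate decreases to zero, so the first coordinate has infinite variation. It therefore completes infinitely many sweeps across $[-1/2,1/2]$. Since the steps tend to zero, the set of accumulation points is as claimed.
\end{proof}

Call the radii {\em safe for $\psi$} if, in every dimension, all runs described in Theorem~\ref{thm:test}(i) converge. Under \eqref{growth}, the theorem says that this is equivalent to \eqref{test}. We now evaluate the test.

\begin{Corollary}\label{cor:safe}
The following assertions hold:

{\bf(i)} Geometric radii are safe for a function $\psi$ satisfying \eqref{growth} if and only if $\int_0\psi'(s)^bds<\infty$. They are safe for the exponent $q\in[1/2,1)$ if and only if $\theta<\mu^{2q-1}$.

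{\bf(ii)} General radii are safe for every $\psi$ if and only if $\inf_jr_j/\ve_j>0$.

{\bf(iii)} General radii are safe for every exponent $q\in[1/2,1)$ if and only if $\limsup_j\log r_j/\log\ve_j\le1$.

{\bf(iv)} If $\ve_j=\ve_0\theta^j$, then the radii are safe for the exponent $1/2$ if and only if $\sum_j\theta^j|\log r_j|<\infty$.
\end{Corollary}

\begin{proof}
(i) Apply \eqref{sigma-geom}, and note that $bq<1$ is equivalent to $2q-1<1/a$.

(ii) Sufficiency follows from $\sigma_j(\gamma)\ge2\gamma\sqrt{r_j/\ve_j}$. Conversely, suppose that $r_{j_i}/\ve_{j_i}\le4^{-i}$ for all $i\ge1$. Put $\gamma_i:=\sqrt{r_{j_i}\ve_{j_i}}$ and $s_i:=2^{-i}\gamma_i$, so that $\sigma(2\gamma_i)\le5r_{j_i}\le5s_i$. The formula
\[
\psi'(s):=s^{-1/2}+\sum_i\gamma_i^{-1}\max\{1-s/s_i,0\}
\]
defines a desingularizing function satisfying \eqref{growth}. On $(0,s_i/2)$ we have $1/\psi'\le2\gamma_i$, so the integral in \eqref{test} over this interval is at least $1/10$. As $s_i\to0$, the integral diverges.

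(iii) If the upper limit is at most one, then $r_j\gtrsim\ve_j^\alpha$ for each $\alpha>1$, and so $\sigma(\gamma)\gtrsim\gamma^{2\alpha/(1+\alpha)}$. Taking $\alpha$ close to one verifies \eqref{test} for any given $q<1$. Otherwise, $r_j\le\ve_j^\alpha$ for some $\alpha>1$ and infinitely many $j$. For these $j$ and $q:=(1+\alpha)/(2\alpha)$, we have $\sigma(s^q)\le2\ve_j^\alpha$ on $(0,\ve_j^\alpha)$. The integral diverges as in (ii).

(iv) Here the integrand is comparable to $\max_j\ve_j/(r_j\ve_j+s)$, and
\[
\frac{1-\theta}{2s}\sum_{j:\,r_j\ve_j\le s}\ve_j\le\max_j\frac{\ve_j}{r_j\ve_j+s}\le\sum_j\frac{\ve_j}{r_j\ve_j+s}.
\]
Integration over $(0,1)$ shows that \eqref{test} is equivalent to $\sum_j\ve_j|\log(r_j\ve_j)|<\infty$. It remains to note that $\sum_j\ve_j|\log\ve_j|<\infty$.
\end{proof}

By (ii), the requirement $\ve_j\le r_j$ of \cite{kmpt} is necessary, up to a constant factor, for a theorem that covers all KL functions. By (iv), the exponent $1/2$ tolerates margins as small as $\exp(-\ve_j^{-1/2})$, but not $\exp(-\ve_j^{-1})$.

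\subsection{Exact Criteria for Individual Definable Functions}

Theorem~\ref{thm:test} concerns the worst function in a class. We now decide the question for each definable function separately. The first lemma, which needs no definability, shows that the errors can steer a run along any valley that is flat enough and does not wind too fast.

\begin{Lemma}\label{lem:follow}
Let $n\ge2$, and let the radii be geometric with $\theta>\mu$. For each $K>0$ there is $\eta>0$ with the following property. If $F_*\in\R$ and a bounded $\mathcal C^1$ curve $\xi$ satisfies
\begin{equation}\label{valley}
F(\xi(s))=F_*+s,\qquad\norm{\nabla F(\xi(s))}\le Ks^{1/b},\qquad s\norm{\xi'(s)}\le\eta
\end{equation}
for all small $s>0$, then there is a bounded run of infinite length whose accumulation points are exactly those of $\xi(s)$ as $s\downarrow0$.
\end{Lemma}

\begin{proof}
By \eqref{sigma-geom}, there is $R>0$ such that the index $J_s:=J(2Ks^{1/b})$ satisfies $\tau_2r_{J_s}\le Rs$ for all small $s$. Put
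\[
C_0:=\frac L2+\frac3{2\tau_1},\qquad M:=25C_0R^2,\qquad\eta:=\min\Big\{\frac{3R}{4M},\frac1{4LR}\Big\}.
\]
Take a small $s_1\in(0,1/(4M)]$ and define $s_{i+1}:=s_i-Ms_i^2$. Then $s_{i+1}\ge3s_i/4$ and $s_i\asymp1/i$. The last bound in \eqref{valley} gives
\begin{equation}\label{drift}
\norm{\xi(s)-\xi(s_i)}\le\eta Ms_i^2/s_{i+1}\le Rs_i\quad\text{for }\;s\in[s_{i+1},s_i].
\end{equation}

We construct a sequence that zigzags along $\xi$. Differentiating the first relation in \eqref{valley} yields $\norm{\nabla F(\xi(s))}\ge s/\eta\ge4LRs$. Consider the sphere of radius $4Rs$ about $\xi(s)$. As $\nabla F$ is $L$-Lipschitz, $F$ is larger than $F_*+s$ at the point of this sphere in the direction $\nabla F(\xi(s))$, and smaller at the opposite point. The sphere is connected because $n\ge2$, so it contains a point where $F=F_*+s$. For odd $i$, let $z^i$ be such a point with $s=s_i$. For even $i$, let $z^i:=\xi(s_i)$. By \eqref{drift},
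\begin{equation}\label{zigzag}
2Rs_i\le\norm{z^{i+1}-z^i}\le5Rs_i,\qquad F(z^i)-F(z^{i+1})=Ms_i^2\ge C_0\norm{z^{i+1}-z^i}^2.
\end{equation}
Since $b>1$ and $s_1$ is small, we also have
\[
\gamma_i:=\norm{\nabla F(z^i)}\le Ks_i^{1/b}+4LRs_i\le2Ks_i^{1/b}.
\]

Now we show that some run visits these points in order. The indices $J_{s_i}$ are nondecreasing, and $\gamma_i^2\le r_l\ve_l$ for all $l\le J_{s_i}$. By Proposition~\ref{prop:steps}(i), null iterations at $z^i$ can therefore bring the run to stage $j=J_{s_i}$. Let $t$ be the next stepsize and put $d:=(z^{i+1}-z^i)/t$. Then $\delta\ge2Rs_i/\tau_2>r_j$. The Lipschitz continuity of $\nabla F$ and \eqref{zigzag} give
\[
S\ge\frac{F(z^i)-F(z^{i+1})}{t\delta}-\frac L2t\delta\ge\frac32\delta\ge\delta+\frac{r_j}2\ge\delta+\frac{\gamma_i^2}{2\ve_j}.
\]
Thus $d$ is possible by Proposition~\ref{prop:steps}(ii). The run has infinite length since $\sum_is_i=\infty$. The other assertions follow from \eqref{drift} and $\norm{z^i-\xi(s_i)}\to0$.
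\end{proof}

The second lemma finds such valleys near the flat points of a definable function.

\begin{Lemma}\label{lem:wing}
Let $F$ be definable, let $Z$ be its set of $(1/b)$-flat points, and let a number $\eta=\eta(K)>0$ be given for every $K>0$.

{\bf(i)} If $Z\ne\emptyset$, then \eqref{valley} holds for some $K$, $F_*$, and some bounded $\mathcal C^1$ curve $\xi$.

{\bf(ii)} If $Z$ is infinite, then $\xi$ can be chosen to accumulate at every point of a nondegenerate arc in $Z$.
\end{Lemma}

\begin{proof}
For a given $F_*$, consider the closed sets
\[
W_K(s):=\big\{x\;\big|\;F(x)=F_*+s,\ \norm{\nabla F(x)}\le Ks^{1/b}\big\}
\]
and their union $W_K$ over $s>0$. A point $\ox\in Z$ with $F(\ox)=F_*$ lies in the closure of $W_K$ for some integer $K$. By Remark~\ref{rem:omin}(ii), it is the limit of a continuous curve in $W_K$. On every terminal piece of that curve, $F-F_*$ takes all small positive values. Hence
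\begin{equation}\label{dist}
{\rm dist}\big(\ox,W_K(s)\big)\to0\quad\text{as }\;s\downarrow0.
\end{equation}

(i) Let $\xi(s)$ be a definable selection of a point of $W_K(s)$ nearest to $\ox$. It is $\mathcal C^1$ for small $s$ and tends to $\ox$. Each coordinate of $\xi'$ vanishes near zero or is asymptotic to some $cs^\alpha$, and the convergence of $\xi$ forces $\alpha>-1$. Thus $s\norm{\xi'(s)}\to0$.

(ii) The set $Z$ is definable, so there is an injective definable $\mathcal C^1$ mapping $\zeta$ from a compact interval $I$ into $Z$. Since $\nabla F=0$ on $Z$, the function $F\circ\zeta$ has a constant value $F_*$. The definable sets $\{u\in I\mid\zeta(u)\in{\rm cl}\,W_K\}$, $K=1,2,\ldots$, cover $I$. One of them is infinite and therefore contains an interval. After shrinking $I$, a single $K$ works for all $u\in I$. Fix this $K$ and the corresponding $\eta$.

Let $\Gamma(u,s)$ be a definable selection of a point of $W_K(s)$ nearest to $\zeta(u)$. By \eqref{dist}, $\Gamma(u,s)\to\zeta(u)$ as $s\downarrow0$ for each $u$. Since $\zeta(I)$ is bounded and distance functions are $1$-Lipschitz, $\Gamma$ is bounded for small $s$. Shrinking $I$ again, we may assume that $\Gamma$ is bounded and $\mathcal C^1$ on $I\times(0,s_0)$. As in (i),
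\[
s\norm{\partial_s\Gamma(u,s)}\to0\quad\text{for every }\;u\in I.
\]
By Remark~\ref{rem:omin}(iii), each coordinate of $\Gamma(\cdot,s)$ has a number of intervals of monotonicity that is bounded independently of $s$. Consequently, $\int_I\norm{\partial_u\Gamma(u,s)}du$ is bounded. The limit of $\norm{\partial_u\Gamma(u,s)}$ as $s\downarrow0$ exists in $[0,\infty]$ by Remark~\ref{rem:omin}(iv), and Fatou's lemma shows that it is finite for almost every $u$. Hence the definable sets
\[
\big\{u\in I\;\big|\;\norm{\partial_u\Gamma(u,s)}\le N\ \text{ and }\ s\norm{\partial_s\Gamma(u,s)}\le\eta/2\ \text{ for all }\ s\in(0,s_0/N)\big\},\quad N=1,2,\ldots,
\]
cover almost all of $I$. One of them contains an interval $[u_0-\rho,u_0+\rho]$ with $\rho>0$. Put
\[
u(s):=u_0+\rho\sin\big(\log\log(1/s)\big),\qquad\xi(s):=\Gamma(u(s),s).
\]
For small $s$, we have $s\norm{\xi'(s)}\le N\rho/\log(1/s)+\eta/2\le\eta$, so \eqref{valley} holds. The function $u(s)$ takes every value in $[u_0-\rho,u_0+\rho]$ at arbitrarily small $s$. Thus $\xi$ accumulates at every point of $\zeta([u_0-\rho,u_0+\rho])$.
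\end{proof}

\begin{Theorem}\label{thm:tame}
Let $n\ge2$, let $g$ be definable and $\varrho$-weakly convex, and let the radii be geometric with $\theta>\mu$. Denote by $Z$ the set of points that are $q_*$-flat for $g$, where
\[
q_*:=\frac1b=\frac12+\frac{\log\theta}{2\log\mu}.
\]

{\bf(i)} Every bounded run has finite length if and only if $Z$ is empty.

{\bf(ii)} Every bounded run converges if and only if $Z$ is finite. If $Z$ is infinite, then some bounded run accumulates at every point of a nondegenerate arc in $Z$.
\end{Theorem}

\begin{proof}
The envelope $F$ is definable. Since $q_*>1/2$, Proposition~\ref{prop:flat} shows that $Z$ is also its set of $q_*$-flat points. Lemmas~\ref{lem:follow} and~\ref{lem:wing} prove both ``only if'' parts and the last assertion.

For the converse, we show that $F$ has a KL exponent $q\in[1/2,q_*)$ at every $\ox\notin{\rm cl}\,Z$. Take a closed ball $B$ about $\ox$ that misses $Z$. If $F\le F(\ox)$ on $B$, there is nothing to prove. Otherwise,
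\[
m(s):=\min\big\{\norm{\nabla F(x)}\;\big|\;x\in B,\ F(x)=F(\ox)+s\big\}
\]
is a definable function of small $s>0$. If $m(s)/s^{q_*}$ were bounded along a sequence $s\downarrow0$, the corresponding minimizers would accumulate at a point of $Z\cap B$. Therefore $m(s)/s^{q_*}\to\infty$. By Remark~\ref{rem:omin}(iv), $m(s)$ is asymptotic to $cs^\alpha$ with $\alpha<q_*$, and we can take $q:=\max\{\alpha,1/2\}$.

As $bq<1$, it follows from \eqref{sigma-geom} and Theorem~\ref{thm:test}(i) that every run with an accumulation point outside ${\rm cl}\,Z$ has finite length. This completes the proof of (i). If $Z$ is finite, it remains to consider a bounded run all of whose accumulation points lie in $Z$. Its steps tend to zero by \eqref{decrease}. By Ostrowski's theorem (see \cite[Lemma~3.4]{kmpt}), its set of accumulation points is connected, and so it is a singleton.
\end{proof}

The set $Z$ depends only on $g$ and on $\log\theta/\log\mu$. No choice of the proximal parameter, the stepsize sequence, or the initial radii in Step~0 can therefore restore convergence when $Z$ is infinite.

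\subsection{Exact Convergence Rates}

For $\ve_0\le r_0$, $\theta\le\mu$, and the KL exponent $q$, Theorem~3.12 of \cite{kmpt} gives linear convergence if $q=1/2$ and $\norm{z^i-\ox}\lesssim i^{-(1-q)/(2q-1)}$ if $q>1/2$. In the rest of the safe range, the role of $q$ is taken by the two means
\[
A:=\frac{q+aq}2,\qquad H:=\frac2{q^{-1}+(aq)^{-1}}=bq.
\]

\begin{Theorem}\label{thm:rates}
Let $q\in[1/2,1)$, and let the radii be geometric with $\mu<\theta<\mu^{2q-1}$, so that $A>1/2$ and $1/2<H<1$. Put $\kappa:=1$ if $q=1/2$ and $\kappa:=0$ otherwise, and define
\[
\omega(i):=i^{-\frac{1-H}{2H-1}}(\log i)^{\frac{\kappa H}{2H-1}}.
\]

{\bf(i)} Suppose that $g$ is $\varrho$-weakly convex and that a run with infinitely many non-null iterations has an accumulation point $\ox$ at which $F$ has the KL exponent $q$. Then, for large $i$,
\[
F(z^i)-F(\ox)\lesssim i^{-\frac1{2A-1}},\qquad\norm{z^i-\ox}\le\sum_{l\ge i}\norm{z^{l+1}-z^l}\lesssim\omega(i).
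\]

{\bf(ii)} Both orders are attained for the convex function of Lemma~{\rm\ref{lem:model}} with $\psi(s)=s^{1-q}$. One run satisfies $F(z^i)-\min F\gtrsim i^{-1/(2A-1)}$ for all $i$. Another run converges to a minimizer $\ox$ with $\limsup_i\norm{z^i-\ox}/\omega(i)>0$.
\end{Theorem}

\begin{proof}
Put $N_j:=j^\kappa r_j^{1/H-2}$. For large $j$, the numbers $N_j$ grow geometrically and the numbers $r_jN_j$ decay geometrically. Since $\log N_j\asymp j$, we have
\begin{equation}\label{omega}
r_jN_j\asymp\omega(N_j).
\end{equation}
We also need the following estimates, valid for fixed $C,C'>0$ and large $j$:
\begin{equation}\label{integral}
\int_0^{C\ve_j^{1/q}}\frac{ds}{r_j+s^{2q}/\ve_j}\ \asymp\ \int_{C'(r_j\ve_j)^{1/(2q)}}^{C\ve_j^{1/q}}\frac{\ve_j\,ds}{s^{2q}}\ \asymp\ r_jN_j.
\end{equation}
To obtain them, substitute $s=(r_j\ve_j)^{1/(2q)}u$ and use $(r_j\ve_j)^{1/(2q)}\asymp r_j^{1/H}$. The upper limit becomes $C(\ve_j/r_j)^{1/(2q)}$, which grows geometrically. The resulting integrals of $(1+u^{2q})^{-1}$ and $u^{-2q}$ are thus of order $j^\kappa$.

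(i) By Theorem~\ref{thm:test}(i), the run converges to $\ox$. Put $\Delta_i:=F(z^i)-F(\ox)>0$ and $\gamma_i:=\norm{\nabla F(z^i)}$, so that $\gamma_i\gtrsim\Delta_i^q$ for large $i$. Let the step from $z^i$ belong to stage $j$. If $\gamma_i\ge4\ve_j$, then $\delta\ge\gamma_i/2$, and \eqref{decrease} gives $\Delta_i-\Delta_{i+1}\gtrsim\gamma_i^2\gtrsim\gamma_i^{1+a}$. If $\gamma_i<4\ve_j$, then it gives
\[
\Delta_i-\Delta_{i+1}\gtrsim r_j\gamma_i^2/\ve_j\asymp\ve_j^{a-1}\gamma_i^2\gtrsim\gamma_i^{1+a}.
\]
In both cases $\Delta_i-\Delta_{i+1}\gtrsim\Delta_i^{2A}$. Hence $\Delta_{i+1}^{1-2A}-\Delta_i^{1-2A}\gtrsim1$, and summation proves the first estimate.

Stage $j$ follows a null iteration at which the gradient norm is at most $r_{j-1}+2\ve_{j-1}\lesssim\ve_j$. For large $j$, the KL inequality thus gives $\Delta_i\le C\ve_j^{1/q}$ throughout stage $j$. It follows that $\gamma_i\gtrsim\Delta_i^q\gtrsim\Delta_i^{2q}/\ve_j$. Since also $\gamma_i\ge\delta>r_j$, we get
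\[
\min\{\gamma_i,\sigma_j(\gamma_i)\}\gtrsim r_j+\Delta_i^{2q}/\ve_j,\quad\text{and so}\quad\norm{z^{i+1}-z^i}\lesssim\int_{\Delta_{i+1}}^{\Delta_i}\frac{ds}{r_j+s^{2q}/\ve_j}.
\]
By \eqref{integral}, stage $j$ has length $O(r_jN_j)$. Each of its non-null steps is longer than $\tau_1r_j$, so there are $O(N_j)$ of them. Summing over the earlier and the later stages, respectively, yields
\[
i\lesssim N_j,\qquad\sum_{l\ge i}\norm{z^{l+1}-z^l}\lesssim r_jN_j.
\]
The function $\omega$ is eventually decreasing and satisfies $\omega(Ci)\asymp\omega(i)$. The second estimate now follows from \eqref{omega}.

(ii) Start at $(0,x_2)$ with a small $x_2>0$. By Lemma~\ref{lem:model}(i), inequality \eqref{telescope} holds from the first iteration on. Every run from this point therefore has length less than one and stays in $P$. With $\Delta_i:=F(z^i)$, the formula for $w$ shows that $\gamma_i$ is a constant multiple of $\Delta_i^q$. By Lemma~\ref{lem:model}(iii), neither $\Delta_i$ nor $\gamma_i$ drops by more than a factor of two in one step.

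We use two kinds of stages. An {\em ordinary} stage $j$ ends with a null iteration as soon as $8\gamma\le\ve_{j+1}$, and a {\em long} stage ends as soon as $\gamma^2\le r_j\ve_j$. Until then, the run takes oblique steps to the right. All stages up to and including the first one with a non-null step will be ordinary. Since $x_2$ is small, non-null steps and long stages occur only for $j$ so large that
\[
8r_j\le\sqrt{r_j\ve_j}\le\ve_{j+1}/8.
\]
Thus $8\gamma\le\ve_j$ throughout each stage $j$, and $\gamma>8r_j$ at its non-null steps. The null iterations are therefore possible, and so are the oblique steps, because $\sigma_j(\gamma)\le\gamma/4$.

In the first run, all stages are ordinary. At each non-null step, $\gamma_i\asymp\ve_j$, and convexity gives
\[
\Delta_i-\Delta_{i+1}\le2\tau_2r_j\gamma_i\lesssim\gamma_i^{1+a}\lesssim\Delta_{i+1}^{2A}.
\]
Hence $\Delta_{i+1}^{1-2A}-\Delta_i^{1-2A}\lesssim1$, which proves the lower bound for the values.

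In the second run, a stage is long exactly when the preceding stage is ordinary and contains a non-null step. There are infinitely many long stages, since $\gamma$ stays positive while $\ve_j\to0$. A long stage $j$ begins with $\gamma>\ve_j/16$ and ends with $\gamma^2\le r_j\ve_j$. Its steps have length at most $2\tau_2r_j$ and slope $2\sigma_j(\gamma_i)\le4\gamma_i^2/\ve_j$. By convexity,
\[
\int_{\Delta_{i+1}}^{\Delta_i}\frac{\ve_j\,ds}{s^{2q}}\le\frac{\ve_j(\Delta_i-\Delta_{i+1})}{\Delta_{i+1}^{2q}}\lesssim r_j.
\]
In view of \eqref{integral}, the stage contains $n_j\gtrsim N_j$ non-null steps. Let $z^i$ be the point reached after $\lfloor n_j/2\rfloor$ of them, so that $i\gtrsim N_j$. Each remaining step of the stage increases the first coordinate by at least $\tau_1r_j$, and this coordinate never decreases. Therefore
\[
\norm{z^i-\ox}\gtrsim r_jN_j\asymp\omega(N_j)\gtrsim\omega(i),
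\]
which completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

In this section the radii are geometric. If $\theta\le\mu$, then all bounded runs on a definable weakly convex function have finite length, by Remark~\ref{rem:omin}(v), \eqref{sigma-geom}, and Theorem~\ref{thm:test}(i). For $\theta>\mu$ we apply Theorem~\ref{thm:tame}, noting that $q_*\le q$ if and only if $\theta\ge\mu^{2q-1}$.

\begin{Example}[polynomials]
Let $g(x):=(\norm x^2-1)^{2m}$ on $\R^n$, where $n\ge2$ and $m\ge2$ is an integer. This function is coercive and weakly convex. The origin is a local maximizer, so it is not flat. The points of the unit sphere are $q$-flat exactly for $q\le1-1/(2m)$. Hence all runs converge if and only if $\theta<\mu^{1-1/m}$. Every pair $\theta>\mu$ thus fails on some coercive weakly convex polynomial.
\end{Example}

\begin{Example}[the largest KL exponent does not decide convergence]
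The convex functions
\[
g_1(x):=x_2^4+\max\{|x_1|-1,0\}^2,\qquad g_2(x):=x_2^2+\max\{|x_1|-1,0\}^4
\]
have the same segment of minimizers. For both, $3/4$ is the least KL exponent valid on the whole segment. Let $\theta\ge\sqrt\mu$, for instance $\theta=1/2$ and $\mu=1/4$. For $g_1$, the set $Z$ is the whole segment, so some run diverges. For $g_2$, it consists of the two endpoints, so every run converges, although some run has infinite length.
\end{Example}

\begin{Example}[overparameterized matrix factorization]
Let $M\in\R^{m\times m}$ be positive semidefinite with $1\le{\rm rank}\,M<l\le m$. Consider the coercive weakly convex polynomial $g(X):=\norm{XX^T-M}_F^2$ on $\R^{m\times l}$. Its minimizers are the infinitely many matrices $\bar X$ with $\bar X\bar X^T=M$. For each of them, choose unit vectors $u,v$ with $\bar X^Tu=0$ and $\bar Xv=0$. At $X=\bar X+suv^T$ with $s>0$, we have $g(X)=s^4$ and $\norm{\nabla g(X)}_F=4s^3$. Every minimizer is therefore $(3/4)$-flat, and a divergent run exists whenever $\theta\ge\sqrt\mu$.
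\end{Example}

\begin{Example}[errors of a fixed direction]
Failure does not require errors that react to the iterates. Let $q\in(1/2,1)$ and $\theta\ge\mu^{2q-1}$. Take the envelope $F(x)=h(x_2)$, with $h$ from the proof of Lemma~\ref{lem:model} for $\psi(s)=s^{1-q}$. Start with a small $x_2>0$, and use the biased approximation $v^k:=\nabla F(x^k)-(\ve_j,0)$.

An iteration is null exactly when $\gamma^2\le r_j^2+2r_j\ve_j$. In stage $j\ge1$ we thus have $\gamma^2\lesssim\ve_j^{1+a}$, that is, $\ve_j\gtrsim\gamma^{2-b}$. The values $\Delta_i:=F(z^i)$ tend to zero and, as in Lemma~\ref{lem:model}(iii), satisfy $\Delta_{i+1}\ge\Delta_i/2$. By convexity,
\[
z_1^{i+1}-z_1^i=\frac{\ve_j}{\gamma_i}\big(z_2^i-z_2^{i+1}\big)\ge\frac{\ve_j}{\gamma_i^2}(\Delta_i-\Delta_{i+1})\gtrsim\int_{\Delta_{i+1}}^{\Delta_i}s^{-bq}ds.
\]
Since $bq\ge1$, the iterates escape to infinity, although the objective is convex and attains its minimum.
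\end{Example}

\section{Conclusions and Further Questions}\label{sec:concl}

For a convergence theorem covering all KL functions, the margin of IPPM must dominate a fixed multiple of its error radius. For a given desingularizing function satisfying \eqref{growth}, the exact requirement is the integral test \eqref{test}. For a definable objective of at least two variables and geometric radii with $\theta>\mu$, the outcome is determined by whether its set of $q_*$-flat points is empty, finite, or infinite.

Three questions are not settled here. The first is the analogous threshold for the inexact proximal gradient method of \cite{kmpt}, which takes unreduced steps and has an additional error sequence. The second is whether Theorem~\ref{thm:tame} has a counterpart for nongeometric radii. The third concerns errors measured in other norms, where the curvature term $\gamma^2/\ve$ in Proposition~\ref{prop:steps} has to be replaced.

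\end{document}
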